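# The Number of Newton Systems Needed for Strongly Monotone Linear Second-Order Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing Newton methods for the Second-Order Cone Complementarity Problem (SOCCP) converge quadratically under a nonsingularity assumption, whatever the number of cones. We determine how much of this rate can be guaranteed over a class of problems. Consider strongly monotone linear SOCCPs with $m$ cones of unrestricted dimensions and a fixed bound on the conditioning. Consider deterministic methods that have unlimited memory but access the data only by solving Newton-type linear systems. We prove that the optimal worst-case number of systems for $L$ correct bits is $m\log_2(1+L/m)+O(m)$. At high accuracy, the guaranteed number of bits therefore doubles only once in every $m$ systems, even for matrices arbitrarily close to the identity. For symmetric matrices we prove the lower bound with $\log_3$ in place of $\log_2$. The smoothing and regularization method of Hayashi, Yamashita and Fukushima attains the optimal count when the matrix is close to the identity, the constant vector is scaled to be small, and the method starts at the origin.

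**Key words.** second-order cone, complementarity problem, smoothing Newton method, oracle complexity, lower bound

**AMS subject classifications.** 90C33, 90C60, 65K05

## 1 Introduction

We study the linear *second-order cone complementarity problem* (SOCCP):

$$\text{Find } w=(x,y)\in\Re^n\times\Re^n\ \text{ such that }\ x\in\mathcal K,\ \ y\in\mathcal K,\ \ x^Ty=0,\ \ y=Mx+q. \tag{1.1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, where $\mathcal K^{n_i}=\{(t,\bar z)\in\Re\times\Re^{n_i-1}\mid\|\bar z\|\le t\}$. Norms are Euclidean for vectors and spectral for matrices. For $\gamma\in(0,1)$, let $\mathcal P_\gamma$ be the class of problems (1.1) with

$$\|(I-M)x\|\le\gamma\|(I+M)x\|\qquad\text{for all }x\in\Re^n .$$

Such a matrix is positive definite, though not necessarily symmetric, and satisfies $\|M-I\|\le2\gamma/(1-\gamma)$. Every strongly monotone linear SOCCP belongs to some $\mathcal P_\gamma$ and has a unique solution $w^*$. We say that $w$ has *$L$ correct bits* if $\|w-w^*\|\le2^{-L}\|w^*\|$.

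Hayashi, Yamashita and Fukushima [6] combined smoothing with regularization for monotone SOCCPs with nonempty bounded solution sets. Under a nonsingularity assumption, their algorithm eventually solves one linear system per iteration and converges quadratically. They give the analysis for one cone and note that it extends to products of cones. One may then hope that about $\log_2L$ systems suffice for $L$ bits on well-conditioned problems, and that a method which reuses earlier steps needs even fewer.

Earlier work does not settle this. Interior-point methods [8] and a recent path-following smoothing method [5] have bounds of order $\sqrt m\,L$ for cone programs. Bello Cruz, Ferreira, Németh and Prudente [2] proved global linear convergence of a semismooth Newton method on a second-order cone under norm conditions. Ye [10] obtained $O(\log L)$ iterations for a quadratic problem with one ball constraint. As for lower bounds, Brent, Winograd and Wolfe [3] bounded the order of scalar root-finding methods with memory, and Nemirovsky [9] treated linear equations accessed through matrix-vector products. The closest result known to us is the lower bound of Arjevani, Shamir and Shiff [1] for second-order methods in smooth strongly convex minimization. In that bound $\log L$ appears once, as an additive term.

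We show that for SOCCPs this term is *multiplied by the number of cones*, and we find its exact coefficient. The lower bounds concern deterministic methods that access $(M,q)$ only through the linear systems of Definition 2.1.

- For every $\gamma$, every such method needs $m\log_2(1+L/m)-O(m)$ systems in the worst case on $\mathcal P_\gamma$. Cones of dimension $O(m\log(2+L))$ suffice for this.
- For symmetric $M$, that is, for convex quadratic minimization over $\mathcal K$, the same holds with $\log_3$.
- For every $\gamma$, a safeguarded Newton method needs at most $m\log_2(1+L/m)+O(m)$ systems, in all dimensions. So does the algorithm of [6], started at the origin, if $\gamma$ and $m\|q\|$ are small enough.

In this model, then, the algorithm of [6] can be improved on those problems by at most $O(m)$ systems. By contrast, a linear complementarity problem with $m$ variables is determined exactly by $m+1$ systems.

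Section 2 rewrites (1.1) as a fixed-point problem and defines the methods. Section 3 proves the lower bounds, and Section 4 proves the upper bounds. Section 5 discusses their scope. Statement numbers in [6] refer to the manuscript of January 20, 2003.

## 2 Preliminaries

### 2.1 Absolute value form

A block $z=(t,\bar z)$ has the spectral factorization $z=\lambda_1u^1+\lambda_2u^2$, where

$$\lambda_j=t+(-1)^j\|\bar z\|,\qquad u^j=\tfrac12\big(1,(-1)^j\bar z/\|\bar z\|\big).$$

Any unit vector replaces $\bar z/\|\bar z\|$ when $\bar z=0$. For a one-dimensional block we put $\lambda_1=\lambda_2=t$ and $u^1=u^2=1/2$. The spectral values are $\sqrt2$-Lipschitz in $z$, and $\|z\|^2=(\lambda_1^2+\lambda_2^2)/2$.

Let $P_{\mathcal K}$ be the projection onto $\mathcal K$, and put $|z|:=2P_{\mathcal K}(z)-z$. This map is nonexpansive, norm-preserving and positively homogeneous. On each block it equals $|\lambda_1|u^1+|\lambda_2|u^2$, so its off-axis part is a multiple of $\bar z$. If $|t|\le\|\bar z\|$ and $\bar z\ne0$, then

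$$|z|=G(z):=(\|\bar z\|,\ \sigma\bar z),\qquad\sigma:=t/\|\bar z\|. \tag{2.1}$$

We write $(t_i(z),\bar z^i)$ for the $i$th block of $z\in\Re^n$. Let $\mathbf e^i$ be the unit vector along the axis of that block, and let $\mathcal E_i$ be its orthogonal complement within the block.

Put $z=x-y$ and $p=x+y$, so that $\|w\|^2=(\|z\|^2+\|p\|^2)/2$. Complementarity is equivalent to $p=|z|$. For $\tau\in\Re$, the equation $y=Mx+\tau q$ is equivalent to

$$z=T(p,\tau):=Cp+\tau c,\qquad C:=(I-M)(I+M)^{-1},\quad c:=-(I+C)q. \tag{2.2}$$

Thus (1.1) becomes an absolute value equation $z=T(|z|,1)$, of the kind studied in [7]. Problems in $\mathcal P_\gamma$ correspond one-to-one to maps $T$ with $\|C\|\le\gamma$, and $M$ is symmetric exactly when $C$ is. We call the unique pair $(p^*,z^*)$ with $p^*=|z^*|$ and $z^*=T(p^*,1)$ the *solution for $T$*. It satisfies $\|w^*\|=\|z^*\|$.

### 2.2 Newton-type methods

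**Definition 2.1** *A query consists of $b\in\Re^n$, $\tau\in\Re$ and $A,B\in\Re^{n\times n}$ such that $A+BM'$ is nonsingular for every positive definite $M'$, symmetric or not. Its answer is the solution $(x,y)$ of*

$$Ax+By=b,\qquad y=Mx+\tau q .$$

*A query with $A=I$ and $B=O$ is an evaluation. A method chooses each query, and its final output, as an arbitrary function of the previous answers.*

The matrices $A$ and $B$ need not be block diagonal. The Newton equation of [6] is a query with $A=I-V+\varepsilon V$, $B=V$ and $\tau=0$, where $V$ is the Jacobian of the smoothed projection and $\varepsilon$ is the regularization parameter. The answer contains the step $d_x$ and also $Md_x$. Hence, after one initial evaluation, a line search needs no further queries. Semismooth Newton systems for the natural residual are also queries, as are interior-point systems with a positive definite scaling matrix.

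**Proposition 2.1** *In the variables $(p,z)$, queries are exactly the systems*

$$p=Wz+b,\qquad z=T(p,\tau),\qquad\text{with }\|W\|\le1, \tag{2.3}$$

*after a change of $b$. Evaluations have $W=-I$.*

**Proof.** Taking $M'=I$ shows that $A+B$ is nonsingular. This gives the equations in (2.3) with $W=(A+B)^{-1}(B-A)$. The positive definite matrices are those of the form $M'=(I-C')(I+C')^{-1}$ with $\|C'\|<1$, and

$$A+BM'=(A+B)(I-WC')(I+C')^{-1}.$$

If $\|W\|\le1$, this matrix is always nonsingular. If $\|W\|>1$, it is singular for $C'=W^T/\|W\|^2$. Finally, any $W$ arises from $A=I-W$ and $B=I+W$. ∎

Let $N_\gamma(m,L)$ be the least $N$ such that, for all dimensions $n_1,\dots,n_m$, some method obtains $L$ correct bits on every problem in $\mathcal P_\gamma$ with at most $N$ queries. Define $N^{\rm sym}_\gamma(m,L)$ in the same way for symmetric $M$.

## 3 Lower bounds

An answer reveals one point on the graph of $T$. If a linear functional $\phi$ vanishes at all revealed arguments, then adding a vector times $\phi$ to $T$ changes no earlier answer. We let an adversary maintain such a functional and keep its value at the solution away from zero. The functional plays the part of the nodal polynomial in [3], and the use of new orthogonal directions follows [9]. The adversary activates the cones one at a time, each at the scale of the remaining uncertainty. Each activation forces the fast convergence to start again.

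### 3.1 The adversary

Fix $\gamma\in(0,1)$ and integers $\ell\ge1$, $s\ge0$. Put $\iota=0$ for general matrices and $\iota=1$ for symmetric matrices, and let

$$\nu:=2+\iota,\qquad\delta:=\gamma/500 .$$

A *round* is one arbitrary query followed by $s$ evaluations. We consider a method that performs $m\ell$ rounds, and assume

$$n_i\ge(m+2)(s+1)\ell+5\qquad(i=1,\dots,m). \tag{3.1}$$

Divide the rounds into $m$ consecutive *stages*, with rounds numbered $j=0,\dots,\ell-1$ in each stage. Call the first query of round $0$ *opening*, and the first query of a round $j\ge1$ *refining*. In this section the word evaluation refers to the other $s$ queries of a round.

We first fix a schedule for a number $d$, which starts at $1$. At the beginning of stage $i$, put $a_i:=\delta d/16$. After each query of that stage, $d=a_i\delta^E$, where

$$E:=\begin{cases}1&\text{after the opening query},\\ E+2&\text{after an evaluation},\\ \nu E+2j+6&\text{after the refining query of round }j.\end{cases} \tag{3.2}$$

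These numbers do not depend on the method, and $d$ is at least halved at every query.

The adversary keeps a map $T(p,\tau)=Cp+\tau c$ and a functional $\phi(p,\tau)=\psi^Tp+\tau\phi_0$ with the following properties.

**(A1)** Every answer $(p,z)$ given so far is correct for $T$. It also satisfies $\phi(p,\tau)=0$, with the $\tau$ of its query.

**(A2)** The solution for $T$ satisfies $\phi(p^*,1)=d$.

Initially $T(p,\tau)=\tau\sum_ia_i\mathbf e^i$ and $\phi(p,\tau)=\tau$.

In stage $i$, choosing a *new vector* means choosing a unit vector in $\mathcal E_i$ that is orthogonal to all vectors $p$ returned so far and to all new vectors chosen before. For a map $T'$ with solution $(p',z')$, we write $\sigma(T'):=t_i(z')/\|\bar z'^{\,i}\|$.

**Procedure 3.1** (answering a query $(W,b,\tau)$ in stage $i$)

**(Step 1)** Let $\tilde p$ be the $p$-part of the answer for the current $T$, and let $R:=(I-WC)^{-1}W$. If $\iota=0$, put $v:=\mathbf e^i$. If $\iota=1$, choose a new vector $v$. Then choose a new vector $h$ that is also orthogonal to $\tilde p$, $R\psi$ and $Rv$. Put $r:=h^TRh$.

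**(Step 2)** For $\alpha>0$, define

$$T_\alpha(p,\tau):=T(p,\tau)+\alpha\big[\phi(p,\tau)h+\iota(h^Tp)\psi\big]. \tag{3.3}$$

For an opening query, the *candidates* are $T_{\delta/4}$ and $T_\delta$. For an evaluation, the only candidate is $T_\delta$. For the refining query of round $j$, put $\theta:=2^{-j}\delta$ and $\sigma^0:=\sigma(T_\delta)$. The candidates are then $T_\delta$ and

$$T^1(p,\tau):=T_\delta(p,\tau)+\theta\big[\phi(p,\tau)v+\iota\big(v^Tp-\theta\sigma^0\phi(p,\tau)\big)\psi\big]. \tag{3.4}$$

For $T^1$ we set $\alpha=\delta$, and for all other candidates we set $\theta=0$.

**(Step 3)** Select a candidate $T'$ that maximizes $|\sigma(T')-r|$, and answer according to $T'$. Put

$$\phi'(p,\tau):=h^Tp-\alpha r\,\phi(p,\tau). \tag{3.5}$$

Update $d$ by (3.2). Replace $T$ by $T'$ and $\phi$ by $\lambda\phi'$, where $\lambda\in[-1,1]$ is chosen so that (A2) holds.

Condition (3.1) leaves enough dimensions for Step 1. The main task is to show that $\lambda$ exists.

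We will use three facts that are immediate from (3.3)–(3.5). The vector $\psi$ is a combination of earlier vectors $h$. The range of $T$ lies in the span of the axis vectors and the earlier new vectors. The matrix $C$ vanishes on the orthogonal complement of the earlier new vectors.

### 3.2 Analysis of one query

In this subsection we assume that all earlier queries have been processed successfully. The symbols $T,\phi,d,p^*,z^*$ refer to the state before the current query, and $a:=a_i$.

**Lemma 3.1** *Let $T'$ be a candidate, with matrix $C'$. Then the following hold, where $(p',z')$ is the solution for $T'$.*

(a) *$\|C'\|\le9\delta$, and $C'$ is symmetric if $\iota=1$.*

(b) *$\|z'-z^*\|\le4\delta d$ and $\frac34d\le\phi(p',1)\le\frac54d$.*

(c) *$\frac12a\le t_i(z')\le\frac32a$ and $2a\le\|\bar z'^{\,i}\|\le21a$. In particular, $\frac1{42}\le\sigma(T')<1$.*

**Proof.** At a refining query we treat $T_\delta$ first, so that $|\sigma^0|\le1$ is known when we treat $T^1$.

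(a) Index the queries so far, including the current one, by $k$. Let $U$ have the columns $\alpha_kh_k+\theta_kv_k$. Let $\Psi$ have the columns $\psi_{k-1}$, the vectors in use when these queries arrived. Then

$$C'=U\Psi^T+\iota(\Psi U^T-\Psi D\Psi^T),$$

where $D$ is diagonal and $\|D\|\le\delta^2$.

The vectors $h_k$ are orthonormal. The vectors $v_k$ of different stages lie in different blocks, and $\sum\theta_k^2\le\delta^2$ within each stage. Hence $\|U\|\le2\delta$.

Next, $\psi_0=0$ and $\psi_k=\lambda_k(h_k-\alpha_kr_k\psi_{k-1})$. Part (a) for earlier queries gives $|r_k|\le2$. Therefore $\|\Psi\|\le1+2\delta\|\Psi\|$, and so $\|\Psi\|\le2$. It follows that $\|C'\|\le8\delta+4\delta^2\le9\delta$. We have also shown $\|\psi\|\le2$.

(b) The new vectors of the current step are orthogonal to $z^*$. They are thus orthogonal to $p^*$, whose off-axis part in block $i$ is a multiple of that of $z^*$. Consequently,

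$$\|T'(p^*,1)-T(p^*,1)\|\le(\alpha+\theta+2\theta^2)d\le2\delta d .$$

Since $\|C'\|\le1/2$ and $|\cdot|$ is nonexpansive, we get $\|p'-p^*\|\le\|z'-z^*\|\le4\delta d$. Hence $|\phi(p',1)-d|\le8\delta d\le d/4$.

(c) At an opening query, $t_i(z')=a$ and $\|\bar z'^{\,i}\|=\alpha\phi(p',1)$. Since $\delta d=16a$, part (b) gives

$$\|\bar z'^{\,i}\|\in[3a,5a]\ \text{ for }T_{\delta/4},\qquad\|\bar z'^{\,i}\|\in[12a,20a]\ \text{ for }T_\delta. \tag{3.6}$$

After the opening query, $d=a\delta$. By (b), the later queries of the stage move $z^*$ by at most $8\delta^2a\le a/2$ in total. This proves (c). ∎

**Lemma 3.2** *For every candidate $T'$, the earlier answers remain correct. The functional $\phi'$ vanishes at these answers and at the answer that $T'$ gives to the current query. Moreover,*

$$\phi'(p',1)=\alpha\,\big(\sigma(T')-r\big)\,\phi(p',1). \tag{3.7}$$

**Proof.** At each earlier answer we have $\phi=0$, $h^Tp=0$ and $\iota v^Tp=0$. Hence $T'-T$ and $\phi'$ vanish there. Since (2.3) has a unique solution, those answers remain correct.

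The answer to the current query satisfies $p=\tilde p+R\,(T'-T)(p,\tau)$. The vector $(T'-T)(p,\tau)$ equals $\alpha\phi(p,\tau)h$ plus a combination of $\psi$ and $v$. By the choice of $h$, we obtain $h^Tp=\alpha r\phi(p,\tau)$, that is, $\phi'(p,\tau)=0$.

At the solution for $T'$, we have $h^Tz'=\alpha\phi(p',1)$. By (2.1) and Lemma 3.1(c), $h^Tp'=\sigma(T')\,h^Tz'$. This gives (3.7). ∎

The number $r$ in (3.7) acts as the method's guess of $\sigma(T')$, and it is the same for both candidates. The next lemma shows that it cannot be very accurate for both.

**Lemma 3.3** *At a refining query,*

$$|\sigma(T^1)-\sigma(T_\delta)|\ge\Big(\frac{\theta d}{500a}\Big)^{\nu-1},\qquad\theta=2^{-j}\delta .$$

**Proof.** Let $(p^0,z^0)$ and $(p^1,z^1)$ be the solutions for $T_\delta$ and $T^1$. Put

$$\sigma^1:=\sigma(T^1),\quad\Delta:=|\sigma^1-\sigma^0|,\quad\chi:=\theta\phi(p^1,1),\quad\hat z:=z^1-\chi v .$$

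Lemma 3.1(b) gives $\frac34\theta d\le\chi\le\frac54\theta d$. If $\iota=1$, then $v^Tz^1=\chi$ and $v^Tp^1=\sigma^1\chi$. In both cases, (3.4) yields

$$\hat z=T_\delta(p^1,1)+\iota\theta\chi(\sigma^1-\sigma^0)\psi .$$

Let $G_\sigma(z)$ be the vector $|z|$ with its $i$th block replaced by $(0,\sigma\bar z^i)$. This map is nonexpansive for $|\sigma|\le1$. The matrix of $T_\delta$ annihilates $\mathbf e^i$ and $v$. Hence

$$T_\delta(p^1,1)=T_\delta(G_{\sigma^1}(\hat z),1),\qquad z^0=T_\delta(G_{\sigma^0}(z^0),1).$$

By Lemma 3.1,

$$\|\hat z-z^0\|\le\tfrac12\big(\|\hat z-z^0\|+21a\Delta\big)+2\theta\chi\Delta .$$

Since $d\le a$, this implies $\|\hat z-z^0\|\le22a\Delta$.

Now consider $F(z):=t_i(z)-\sigma^0\|\bar z^i\|$. It is $\sqrt2$-Lipschitz and vanishes at $z^0$, so $|F(\hat z)|\le32a\Delta$. Lemma 3.1(c) gives $|F(z^1)|\le21a\Delta$. Therefore

$$|F(z^1)-F(\hat z)|\le53a\Delta. \tag{3.8}$$

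If $\iota=0$, then $v=\mathbf e^i$, and the left-hand side of (3.8) equals $\chi$. Hence $\Delta\ge\theta d/(71a)$.

If $\iota=1$, let $\zeta\le21a$ be the norm of the off-axis part of the $i$th block of $z^1$. Since $v^T\hat z=0$, the left-hand side of (3.8) equals

$$\sigma^0\big(\zeta-\sqrt{\zeta^2-\chi^2}\big)\ge\frac{\sigma^0\chi^2}{2\zeta}\ge\frac{\chi^2}{42^2a}.$$

Hence $\Delta\ge\frac{9}{16\cdot53\cdot42^2}(\theta d/a)^2\ge(\theta d/(500a))^2$. ∎

**Proposition 3.1** *Procedure 3.1 is well defined and preserves* (A1) *and* (A2).

**Proof.** Property (A1) follows from Lemma 3.2. It remains to show that $|\phi'(p',1)|$ is at least the updated value of $d$.

At an opening query, (3.6) shows that the two values of $\sigma$ differ by at least $\frac15-\frac1{12}>\frac1{10}$. Then (3.6) and (3.7) give $|\phi'(p',1)|\ge3a/20\ge a\delta$.

At an evaluation, $W=-I$ and $Ch=0$, so $r=-1$. Then $|\phi'(p',1)|\ge\frac34\delta d\ge\delta^2d$.

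At a refining query with $d=a\delta^E$, we have $2^{-j}\delta d/(500a)\ge\delta^{E+j+2}$. Lemma 3.3 and (3.7) give

$$|\phi'(p',1)|\ge\tfrac38\,\delta\cdot\delta^{(\nu-1)(E+j+2)}\,d\ge a\delta^{\nu E+2j+6}.$$

In each case this is the value required by (3.2). ∎

### 3.3 The lower bound

**Theorem 3.1** *Let $\gamma\in(0,1)$, $\ell\ge1$ and $s\ge0$, and assume* (3.1). *For every method that performs $m\ell$ rounds, there is a problem in $\mathcal P_\gamma$ with $\|q\|\le1$ on which its output $w$ satisfies*

$$\|w-w^*\|>(\gamma/500)^{(7+2s)\,m\,2^\ell}\,\|w^*\| .$$

*There is also such a problem with symmetric $M$, if $2^\ell$ is replaced by $3^\ell$.*

**Proof.** Answer all queries by Procedure 3.1. Let $E_j$ be the exponent at the end of round $j$ of a stage. Then $E_0=1+2s$ and $E_j=\nu E_{j-1}+2j+6+2s$. Hence

$$E_j\le\nu^j\Big(1+2s+\sum_{k\ge1}(2k+6+2s)2^{-k}\Big)=(11+4s)\nu^j .$$

Each stage multiplies $d$ by $\delta^{1+E_{\ell-1}}/16$. The final value therefore satisfies

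$$d\ge\delta^{(13+4s)m\nu^{\ell-1}}.$$

Choose one more new vector $h\in\mathcal E_m$, and form $T_\delta$ from the final $T$ by (3.3). Both maps are consistent with every answer, so the method has the same output on both. The proofs of Lemma 3.1(a) and (b) apply to $T_\delta$. In particular, both problems belong to $\mathcal P_\gamma$, and both are symmetric if $\iota=1$.

The $h$-components of the two vectors $z^*$ are $0$ and at least $\frac34\delta d$. Thus the two solutions $w^*$ are at distance at least $\delta d/2$, and the output has error at least $\delta d/4$ on one of the problems.

The initial map has a solution of norm at most $\delta/8$. By Lemma 3.1(b), all modifications together move $z^*$ by at most $8\delta$. So both problems have $\|w^*\|\le9\delta$, and $q=y^*-Mx^*$ has norm at most $1$. On one of them the relative error is at least

$$d/36>\delta d\ge\delta^{(14+4s)m\nu^{\ell-1}}\ge\delta^{(7+2s)m\nu^\ell}.\qquad∎$$

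The bound $\|q\|\le1$ can be replaced by any positive bound, because a method composed with a fixed rescaling of $q$ is again a method. The theorem also shows that $s$ free evaluations per system lower the bound on the number of rounds by only $O(m\log(2+s))$.

## 4 Matching upper bounds

The strong semismoothness of $P_{\mathcal K}$, proved in [6], involves a constant and a neighborhood that depend on the point. We first give a global estimate with explicit dependence on $z^*$. We then turn it into an iteration count and apply it to two algorithms. Throughout this section $q\ne0$, since otherwise both algorithms start at the solution.

### 4.1 A uniform form of strong semismoothness

Let $\mathcal W(z)$ be the set of block diagonal matrices whose blocks belong to the Clarke Jacobians of $|\cdot|$ at the blocks of $z$. Every $W\in\mathcal W(z)$ has $\|W\|\le1$. It also satisfies $Wz=|z|$, because Euler's identity passes to limits and convex combinations. Hence

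$$\big\||z^*|-Wz^*\big\|\le2\|z-z^*\|. \tag{4.1}$$

Let $\rho_i$ be the largest absolute spectral value of the $i$th block of $z^*$. For $e>0$, define

$$\rho(e):=\min\big(\{\rho_i\mid\rho_i>3e\}\cup\{2\|z^*\|\}\big),\qquad S(e):=\Big(\sum_{|\lambda|\le3e}\lambda^2\Big)^{1/2},$$

where $\lambda$ runs over the $2m$ spectral values of $z^*$.

**Lemma 4.1** *If $\|z-z^*\|\le e$ and $W\in\mathcal W(z)$, then*

$$\big\||z^*|-Wz^*\big\|\le\omega(e):=24e^2/\rho(e)+\sqrt2\,S(e).$$

**Proof.** We work in block $i$, omit its index from the vectors, and let $e_i\le e$ be the distance within this block. If $\rho_i\le3e$, the block contributes at most $2\|z^*\|=\sqrt2\,(\lambda_1^{*2}+\lambda_2^{*2})^{1/2}$.

Let $\rho_i>3e$. Changing the signs of $z$, $z^*$ and $W$ if necessary, we may assume $\lambda_2^*=\rho_i$. Then $\lambda_2(z)>0$. By [6, Proposition 4.2], $W$ is a convex combination of $I$ and $\nabla G(z)$. The first occurs only if $\lambda_1(z)\ge0$, and the second only if $\lambda_1(z)\le0$. It suffices to treat these two matrices.

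For $W=I$, the error is zero unless $\lambda_1^*<0$. In that case it equals $\sqrt2|\lambda_1^*|$, and $|\lambda_1^*|\le\sqrt2e$.

For $W=\nabla G(z)$, we have $\lambda_1^*\le\sqrt2e<\rho_i/2$, so $r^*:=\|\bar z^*\|\ge\rho_i/4$. Since $G(z^*)=-\lambda_1^*u^1+\lambda_2^*u^2$, the vector $|z^*|-G(z^*)$ is zero unless $\lambda_1^*>0$. In that case its norm is $\sqrt2\lambda_1^*$.

Put $u=\bar z/\|\bar z\|$, $u^*=\bar z^*/r^*$ and $\sigma=t/\|\bar z\|\in[-1,1]$. Differentiating (2.1) gives

$$G(z^*)-\nabla G(z)z^*=\tfrac12r^*\|u^*-u\|^2\,(1,-\sigma u)+\big(0,(t^*-\sigma r^*)(u^*-u)\big).$$

Here $\|u^*-u\|\le2e_i/r^*$, and

$$|t^*-\sigma r^*|=\big|(t^*-t)-\sigma(r^*-\|\bar z\|)\big|\le\sqrt2e_i .$$

Hence $\|G(z^*)-\nabla G(z)z^*\|\le4\sqrt2e_i^2/r^*\le24e_i^2/\rho_i$.

The lemma follows by combining the blocks with the triangle inequality and $\sum_ie_i^2\le e^2$. ∎

**Lemma 4.2** *Let $\Gamma\ge1$, $\eta\in(0,1)$ and $L\ge1$. Let $\{e_k\}$ be a nonnegative sequence, stopped if it reaches zero, such that*

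$$e_0\le\Gamma\sqrt m\,\|z^*\|,\qquad e_{k+1}\le\eta e_k,\qquad e_{k+1}\le\Gamma\max\{e_k^2/\rho(e_k),\,S(e_k)\}.$$

*Then*

$$\sum_{k:\,e_k>0}\Big(\frac{e_k}{\rho(e_k)}+\frac{S(e_k)^2}{e_k^2}\Big)=O(m), \tag{4.2}$$

*and at most $m\log_2(1+L/m)+O(m)$ indices satisfy $e_k>2^{-L}\|z^*\|$. The implied constants depend only on $\Gamma$ and $\eta$.*

**Proof.** By scaling, assume $\|z^*\|=1$. Since $e_k$ decreases geometrically, each $\rho_i$ contributes at most $1/(3(1-\eta))$ to the first part of (4.2), and the value $2$ contributes $O(\sqrt m)$. Each spectral value contributes at most $9/(1-\eta^2)$ to the second part. This proves (4.2).

We divide the indices with $e_k>2^{-L}$ into three classes.

The first class consists of those with $\rho(e_k)=2$. They satisfy $3e_k\ge\max_i\rho_i\ge1/\sqrt m$, so there are $O(1+\log m)$ of them.

The second class consists of those with $0<e_{k+1}\le\Gamma S(e_k)$. For at most $2m$ of them, an absolute spectral value lies in $(3e_{k+1},3e_k]$. For the others, $S(e_{k+1})=S(e_k)\ge e_{k+1}/\Gamma$. By (4.2), this class has $O(m)$ members.

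All remaining indices satisfy $e_{k+1}\le\Gamma e_k^2/\rho(e_k)$. Group them by the value of $\rho(e_k)$. Let $b_1>\cdots>b_J$ be the values that occur, so that $J\le m$. Put $b_{J+1}:=3\cdot2^{-L}$ and $L_j:=\log_2(b_j/b_{j+1})$. Then $L_j>0$, and $\sum_jL_j\le L$ because $b_1\le\sqrt2$.

In group $j$ we have $b_{j+1}\le3e_k<b_j$. The numbers $\pi_k:=\Gamma e_k/b_j$ thus lie in $[2^{-L_j-2},\Gamma/3)$, and all but $O(1)$ of them are at most $1/2$. Each is at most the square of its predecessor in the group. The group therefore has at most $\log_2(2+L_j)+O(1)$ members. By concavity,

$$\sum_j\log_2(2+L_j)\le m\log_2(2+L/m)\le m\log_2(1+L/m)+m.\qquad∎$$

### 4.2 The optimal number of systems

For a pair $(p,z)$ with $z=T(p,1)$, put $e(p,z):=\big\|p-|z|\big\|/(1-\gamma)$. This number can be computed without a query. From $\|z-z^*\|\le\gamma\|p-p^*\|$ we obtain

$$\|w-w^*\|\le\|p-p^*\|\le e(p,z)\le\frac2{1-\gamma}\|p-p^*\|. \tag{4.3}$$

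**Algorithm 4.1**

**(Step 0)** Put $p:=0$ and obtain $z:=T(0,1)$.

**(Step 1)** Stop if $e(p,z)=0$. Otherwise choose $W\in\mathcal W(z)$ and solve $p^+=Wz^+$, $z^+=T(p^+,1)$.

**(Step 2)** If $e(p^+,z^+)>\gamma e(p,z)$, replace $(p^+,z^+)$ by $(|z|,T(|z|,1))$. Put $(p,z):=(p^+,z^+)$ and return to Step 1.

Step 1 is a semismooth Newton step and costs one query. A replacement in Step 2 costs one more.

**Theorem 4.1** *Fix $\gamma\in(0,1)$. For all $m\ge1$ and $L\ge1$,*

$$N_\gamma(m,L)=m\log_2(1+L/m)+O(m),\qquad N_\gamma^{\rm sym}(m,L)\ge m\log_3(1+L/m)-O(m).$$

*Moreover, both quantities are $\Theta(m\log(1+L/m))$. The implied constants depend only on $\gamma$.*

**Proof.** Let $e_k$ be the value of $e(p,z)$ after $k$ iterations of Algorithm 4.1. The Newton step satisfies

$$p^+-p^*=WC(p^+-p^*)+Wz^*-|z^*| .$$

Lemma 4.1 and (4.3) give $e(p^+,z^+)\le2\omega(e_k)/(1-\gamma)^2$.

The replacement pair has $e\le\gamma e_k$, because

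$$\big\||z|-|T(|z|,1)|\big\|\le\|T(p,1)-T(|z|,1)\|\le\gamma\big\|p-|z|\big\| .$$

In either case, therefore,

$$e_{k+1}\le\min\{\gamma e_k,\ 2\omega(e_k)/(1-\gamma)^2\}.$$

Also $e_0\le2\|z^*\|/(1-\gamma)$, so Lemma 4.2 bounds the number of iterations. A replacement occurs only if $\omega(e_k)/e_k>\gamma(1-\gamma)^2/2$. By (4.2), this happens $O(m)$ times. Hence $N_\gamma\le m\log_2(1+L/m)+O(m)$. The geometric decrease also gives $N_\gamma=O(L)$. These two bounds together give $N_\gamma^{\rm sym}\le N_\gamma=O(m\log(1+L/m))$.

For the lower bounds, put $\Lambda:=7\log_2(500/\gamma)$ and $\ell:=\lfloor\log_\nu(L/(\Lambda m))\rfloor$. If $\ell\ge1$, Theorem 3.1 with $s=0$ shows that more than $m\ell$ queries are needed. If $\ell<1$, then $L/m$ is bounded. In both cases we obtain the lower bound $m\log_\nu(1+L/m)-O(m)$.

This has the order $m\log(1+L/m)$ when $L/m$ exceeds a suitable constant. For smaller $L/m$, run the construction of Section 3 with $\ell=1$ and only $m':=\min\{m,\lfloor L/(3\Lambda)\rfloor\}$ stages, leaving the other blocks zero. It shows that at least $m'+1$ queries are needed, which is also true when $m'=0$. This number is $\Omega(L)$, and $L\ge m\ln(1+L/m)$. ∎

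### 4.3 The smoothing and regularization method

We now consider [6, Algorithm 4.1], which we call the HYF method. Let $\hat g$ be a continuously differentiable convex function with $0<\hat g'<1$, $\lim_{\alpha\to-\infty}\hat g(\alpha)=0$ and $\lim_{\alpha\to\infty}(\hat g(\alpha)-\alpha)=0$. Define $P_\mu(z):=\sum_j\mu\hat g(\lambda_j/\mu)u^j$ on each block, and

$$H_{\mu,\varepsilon}(w):=\big(x-P_\mu(x-y),\ (M+\varepsilon I)x+q-y\big).$$

Let $H_{\rm NR}$ be the same map with $P_{\mathcal K}$ in place of $P_\mu$ and $\varepsilon=0$.

We need only the following features of the method. It has parameters $\eta\in(0,1)$ and $\kappa,\bar\kappa,\beta_0>0$. It sets $\mu_0=\varepsilon_0=\|H_{\rm NR}(w^{(0)})\|$. For $k\ge1$, unless it has stopped at a solution,

$$\begin{aligned}0<\mu_k&\le\min\{\kappa\|H_{\rm NR}(w^{(k)})\|^2,\ \mu_0\eta^k\},\\ 0<\varepsilon_k&\le\min\{\bar\kappa\|H_{\rm NR}(w^{(k)})\|^2,\ \varepsilon_0\eta^k\}.\end{aligned} \tag{4.4}$$

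At iteration $k$ it computes the point $w^+$ reached from $w^{(k)}$ by a full Newton step for $H_{\mu_k,\varepsilon_k}$. It accepts $w^{(k+1)}:=w^+$ if

$$\|H_{\mu_k,\varepsilon_k}(w^+)\|\le\beta_0\eta^k. \tag{4.5}$$

Otherwise it continues with damped Newton steps.

**Theorem 4.2** *There is $q_0>0$ with the following property. On every problem in $\mathcal P_{\eta/20}$ with $\|q\|\le q_0/m$, the HYF method started at $w^{(0)}=0$ solves one linear system per iteration. For every $L\ge1$, it obtains $L$ correct bits within $m\log_2(1+L/m)+O(m)$ iterations. The number $q_0$ and the implied constant depend only on $\hat g,\eta,\kappa,\bar\kappa,\beta_0$.*

**Proof.** We use the convolution form of the smoothing function, as in [4]. Let $\xi$ be a random variable with the continuous distribution function $\hat g'$. The limits imposed on $\hat g$ give

$$\hat g(\alpha)=\mathbb E\max\{0,\alpha-\xi\},\qquad\mathbb E\xi=0,\qquad\mathbb E|\xi|=2\hat g(0).$$

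Put $\mathbf e:=\sum_i\mathbf e^i$ and $z_\xi:=z-\mu\xi\mathbf e$. Then $P_\mu(z)=\mathbb EP_{\mathcal K}(z_\xi)$, and so $\|P_\mu(z)-P_{\mathcal K}(z)\|=O(\sqrt m\mu)$. Almost surely, $z_\xi$ has no zero spectral value, and $\mathcal W(z_\xi)$ consists of one matrix $W_\xi$. By dominated convergence,

$$2P_\mu(z)-z=\mathbb E[W_\xi z_\xi],\qquad2\nabla P_\mu(z)-I=\mathbb EW_\xi .$$

A full Newton step gives $x^+=P_\mu(z)+\nabla P_\mu(z)(z^+-z)$ and $y^+=(M+\varepsilon I)x^++q$. In the variables $(p,z)$, this reads

$$p^+=\mathbb E[W_\xi(z^+-\mu\xi\mathbf e)],\qquad z^+-z^*=C(p^+-p^*)-\varepsilon(I+C)x^+. \tag{4.6}$$

Measure the error by

$$e:=\max\{\|p-p^*\|,\ (10/\eta)\|z-z^*\|\}\ge\|w-w^*\|,$$

and define $e^+$ likewise. By (4.1),

$$\big\||z^*|-W_\xi z^*\big\|\le\eta e/5+2\sqrt m\mu|\xi| .$$

If $\|z_\xi-z^*\|\le e$, Lemma 4.1 also bounds the left-hand side by $\omega(e)$. Otherwise $\sqrt m\mu|\xi|\ge9e/10$. In both cases,

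$$\big\||z^*|-W_\xi z^*\big\|\le\min\{\eta e/5,\ \omega(e)\}+3\sqrt m\mu|\xi| .$$

Since $\|x^+\|\le\|z^*\|+e^+$, the equations (4.6) now give

$$\begin{aligned}\|p^+-p^*\|&\le e^+/10+\min\{\eta e/5,\ \omega(e)\}+O(\sqrt m\mu),\\ (10/\eta)\|z^+-z^*\|&\le e^+/2+(20\varepsilon/\eta)(\|z^*\|+e^+).\end{aligned}$$

By (2.2), $\|q\|/2\le\|z^*\|\le2\|q\|$. Also $\mu_0=\varepsilon_0=\|q\|$. Take $q_0\le\eta/80$, so that $20\varepsilon_k/\eta\le1/4$ for every $k$. Then the full step at iteration $k$ satisfies

$$e_{k+1}\le\tfrac{10}9\min\{\eta e_k/5,\ \omega(e_k)\}+O(\sqrt m\mu_k+\varepsilon_k). \tag{4.7}$$

We next show by induction that every full step is accepted. For $k=0$, (4.7) gives $e_1=O(\sqrt m\|q\|)$, so $\sqrt m\,e_1=O(q_0)$. The map $H_{\rm NR}$ is Lipschitz with an absolute constant. By (4.4), the last term of (4.7) is therefore $O(\sqrt m\,e_k^2)$ for $k\ge1$. If $q_0$ is small enough and $e_k\le e_1$, it follows that $e_{k+1}\le\eta e_k$.

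The second component of $H_{\mu_k,\varepsilon_k}$ vanishes after a full step. Hence, for each $k\ge0$ in turn,

$$\|H_{\mu_k,\varepsilon_k}(w^+)\|=O(e_{k+1}+\sqrt m\mu_k)=O(q_0\eta^k).$$

For small $q_0$ this gives (4.5), which completes the induction.

Finally, $\rho(e_k)\le2\|z^*\|\le4q_0/m$, so $\sqrt m\,e_k^2=O(e_k^2/\rho(e_k))$. By (4.7), the sequence $e_1,e_2,\dots$ satisfies the hypotheses of Lemma 4.2. That lemma gives the iteration bound. ∎

By the remark following Theorem 3.1, the lower bound also holds on the class of Theorem 4.2 when the dimensions are unrestricted. The HYF method is therefore optimal on that class up to an additive $O(m)$.

## 5 Concluding Remarks

Theorem 3.1 does not conflict with quadratic convergence on each fixed problem. In Lemma 4.1, the constant of the quadratic term is the reciprocal of the size of the smallest block that the current accuracy resolves. The hard problems have blocks at $m$ widely separated scales, so this constant jumps $m$ times. A bound on the conditioning of $M$ does not prevent this.

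The proof of Theorem 4.2 uses only the inequalities (4.4) from the parameter update. For these problems, the additional restriction on $\mu_k$ that enforces Jacobian consistency in [6] is not needed. We have not shown that the HYF method attains the optimal count for every $\gamma<1$ or from arbitrary starting points. For general $\gamma$, the count is attained by Algorithm 4.1 of this paper.

The lower bounds count linear systems. They do not bound the arithmetic cost of algorithms that inspect the entries of $M$. Some condition on the dimensions is unavoidable, since $n+1$ evaluations reveal the whole problem. Two questions remain open here: whether randomization helps, and what the exact leading constant is for symmetric matrices. Theorem 4.1 places that constant between $1/\log_23$ and $1$.
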